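# Counting Stackelberg Equilibria in Demand Response Management with Minimum Energy Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the demand response game of Alshehri, Liu, Chen and Başar, utility companies with limited capacity post prices to users who have logarithmic utilities, budgets and minimum energy needs. The game was solved in closed form under the assumption that budgets are sufficiently large. We ask how many equilibria it can have without that assumption, and whether one can tell efficiently that it has any. From any Subset Sum instance we construct, in polynomial time, a game with exactly twice as many Stackelberg equilibria as the instance has solutions. Hence deciding existence is NP-hard, counting is #P-hard, and a game with $K$ companies can have $\Omega(2^K/\sqrt K)$ isolated equilibria. One period suffices, and market-clearing prices exist in every game constructed. The results concern exact pure equilibria and data written in binary.

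## I. Introduction

Demand response uses prices to match electricity consumption to the available supply. When several utility companies serve the same users, it is natural to treat the companies as competing leaders and the users as followers. Maharjan et al. [1] studied such a Stackelberg game for one period. Alshehri, Liu, Chen and Başar [2], [3] extended it to several periods and gave each user a minimum energy need. They obtained closed-form prices, assuming budgets so large that neither this need nor the nonnegativity of demand affects any user's choice.

Related models show that such constraints matter. A subsistence requirement can make the demand for a good rise with its price, which is known as Giffen behavior [4]. Jalota et al. [5] found Giffen goods, nonexistence and nonconvex equilibrium sets in Fisher markets with additional linear constraints. Devanur et al. [6] studied markets with covering constraints, gave a polynomial algorithm for a subclass, and reported a PPAD-hardness result of Rubinstein for the general case. Fisher markets with separable piecewise-linear concave utilities are also PPAD-hard [7]. For strategic sellers facing budget-constrained buyers, pure equilibria often fail to exist [8]. Deciding existence is $\Sigma_2^p$-hard when the leaders solve arbitrary linear bilevel programs [9].

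In the models behind these hardness results, an instance can be encoded in a matrix of preferences or constraints. The game of [2] has no such matrix. A user's demand is determined by three numbers, and her utility is symmetric in the companies. With one period, a company is described by its capacity alone. One might therefore expect that small budgets only add a few cases to the closed-form solution.

We show that the game can instead encode Subset Sum, with two pure equilibria for each solution. The construction uses one period and budgets outside the range assumed in [2]. It combines two effects of the minimum energy need:

- A user who shifts to cheap energy in order to meet her need raises its price, and this can make the shift necessary. She then has two self-consistent states, and many users can be given such states almost independently.
- A company that raises its price can trigger Giffen behavior. We use this to destroy every clearing price vector that encodes a sum above the target.

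Section II recalls the game, and Section III contains the construction and the proofs. Section IV illustrates the two effects, and Section V lists open questions.

## II. Problem Formulation

There are $K$ companies, $N$ users and $T$ periods, as in [2].

### A. User-Side

User $n$ has a budget $B_n>0$, a minimum energy need $E_n\ge0$ and a parameter $\zeta_n>0$. Given prices $p_k(t)>0$, she solves

$$
\max_{d_n\ge0}\ \sum_{k,t}\ln\big(\zeta_n+d_{n,k}(t)\big)\quad\text{s.t.}\quad \sum_{k,t}p_k(t)d_{n,k}(t)\le B_n,\quad \sum_{k,t}d_{n,k}(t)\ge E_n. \tag{1}
$$

We omit the positive factor $\gamma_n$ of [2], which does not affect demand. When (1) is feasible, its solution is unique and spends the whole budget. Let $D_k(t)=\sum_nd_{n,k}(t)$.

### B. Company-Side

Company $k$ has capacities $G_k(t)>0$. Given its rivals' prices, it solves

$$
\max_{p_k>0}\ \sum_tp_k(t)D_k(t)\quad\text{s.t.}\quad D_k(t)\le G_k(t)\ \text{ for all }t. \tag{2}
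$$

As in [2], each company is responsible only for its own capacity.

A price vector is *admissible* if every problem (1) is feasible and $D\le G$. It is *clearing* if moreover $D=G$. It is a *Stackelberg equilibrium* if it is admissible and each company's prices solve (2). In our games, no unilateral deviation from an admissible vector makes (1) infeasible, so no convention is needed for that case.

From now on $T=1$, and we drop $t$.

## III. The Stackelberg Game

We first describe demand for arbitrary budgets. We then construct the games, find all their clearing vectors, and determine which of these are equilibria.

### A. Followers-Side Analysis

**Theorem 1.** Consider a user for whom (1) is feasible, and omit her index.

1. Her demand is the only vector that spends $B$, has total at least $E$, and has the form
$$
d_k=\zeta\,\frac{(w-p_k)^+}{p_k-s},\qquad 0\le s<\min_kp_k, \tag{3}
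$$
with $s=0$ if the total exceeds $E$. We call her *constrained* if $s>0$.

2. Let $p_j$ vary while $E\min_{k\ne j}p_k<B$. Then her demand is continuous and piecewise analytic. On a piece where $d_j>0$, let $l$ be the number of her positive purchases, $\bar d$ their mean, and $Q$ the sum of their squared deviations from $\bar d$. Then
$$
(p_j-s)\frac{\partial d_j}{\partial p_j}=-\zeta\Big(1-\frac1l\Big)-d_j+\frac{d_j-\bar d}{Q}\Big(\zeta(2d_j-\bar d)+d_j^2\Big), \tag{4}
$$
where the last term is present only if she is constrained.

3. If she is unconstrained or $d_j\le\bar d$, the right side of (4) is at most $-\zeta(1-1/l)\min\{1,d_j/\bar d\}$. Moreover, $d_j\le\bar d$ whenever $p_j$ is at least the mean of all $K$ prices.

*Proof.* 1) The constraints are linear, so the KKT conditions are necessary and sufficient. They give $1/(\zeta+d_k)\le\mu_1p_k-\mu_2$, with equality if $d_k>0$. Put $s=\mu_2/\mu_1$ and $w=s+1/(\zeta\mu_1)$.

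2) Demand is continuous by the maximum theorem, and it is semialgebraic. A constrained user pays the average price $B/E>\min_kp_k$. She therefore buys at two different prices, and $Q>0$.

On her support, $X_i=\zeta+d_i$ satisfies $(p_i-s)X_i=C$, where $C=\zeta(w-s)$. Differentiating the active constraints gives $\sum_i(p_i-s)X_i'=-d_j$. Hence $C'=\zeta/l-\bar Xs'$, and

$$
(p_i-s)X_i'=\zeta/l+(X_i-\bar X)s'-X_j\mathbf 1_{i=j}.
$$

If she is unconstrained, then $s'=0$. Otherwise $\sum_iX_i'=0$. Multiplying the display by $X_i$ and summing then gives $Qs'=X_j^2-\zeta\bar X=\zeta(2d_j-\bar d)+d_j^2$.

3) The unconstrained case is immediate. If $x=\bar d-d_j\ge0$, then $x^2\le(1-1/l)Q$ and $x\le\bar d$. So the last term of (4) is at most $\zeta x(x-d_j)/Q\le\zeta(1-1/l)(1-d_j/\bar d)$. Finally, she buys from the $l$ cheapest companies, and (3) is convex and decreasing in the price. Jensen's inequality gives the last claim. ∎

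### B. A Family of Games and Its Clearing Prices

Take positive integers $a_1,\dots,a_r$ with sum $A$, and an integer target $1\le a_0\le A$. Let $m$ be a large absolute constant, and put $L=m+r+1$ and $K=L+2$. The users are indexed by $n=m+1,\dots,K$. Users $m+1,\dots,L-1$ are called *item users*, and we re-index the integers as $a_{m+1},\dots,a_{L-1}$. Write $a(S)=\sum_{n\in S}a_n$.

The plan is as follows. A constrained item user releases an amount of energy proportional to $a_n$, and the last three users absorb it. User $L$ can meet her need only if enough is released. Company $K-1$ deviates if too much is released.

**Scales.** Set $R=(LA)^{c_1}$, $\delta=R^{-c_2L}$ and $\varepsilon=\delta^2$. We use three error symbols, in which $c$ denotes absolute constants independent of $m,c_1,c_2$:

- $O(\cdot)$ hides an absolute constant.
- $o(1)$ is a quantity of size at most $(LA)^c/R$.
- $O_R(\cdot)$ hides a factor of at most $R^{cL}$.

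The integers $m$, $c_1$ and $c_2$ are chosen large, in this order.

**Coordinates.** For $f\in\mathbb R^K$ and $k\geq2$, put $U_k(f)=\sum_{i<k}(f_k-f_i)$ and $\kappa_k=1/(k(k-1))$. Let $\bar f_n$ be the mean of $f_1,\dots,f_n$, and let $V_n(f)=\sum_{k\le n}(f_k-\bar f_n)^2$. The classical Helmert identities are

$$
\bar f_k=\bar f_{k-1}+\kappa_kU_k(f),\qquad \sum_{k\le n}f_kd_k=n\bar f_n\bar d_n+\sum_{k=2}^n\kappa_kU_k(f)U_k(d). \tag{5}
$$

In particular, $V_n(f)=\sum_{k=2}^n\kappa_kU_k(f)^2$. Also $f_k=\bar f_k+U_k(f)/k$ and $f_{k+1}=\bar f_k+U_{k+1}(f)/k$.

**Data.** Let $u_k=0$ for $2\le k\le m$, and define

| index | $u_n$ | $z_n$ | $e_n$ |
|---|---|---|---|
| $m<n\le L$ | $R^{2(n-L-1)}$ | $L^3R^{L+2-n}$ | $2z_nu_n=2L^3R^{n-L}$ |
| $n=K-1$ | $L$ | $1$ | $3L$ |
| $n=K$ | $2L^2$ | $R^{-L}$ | $7L^3$ |

Define $f^0$ by $f_1^0=0$ and $U_k(f^0)=u_k$. Put

$$
v_n^0=\bar f_n^0+\frac{e_n}{nz_n},\qquad d_{n,k}^0=z_n(v_n^0-f_k^0)^+,\qquad b_n^0=\sum_kf_k^0d_{n,k}^0.
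$$

We have $z_nu_n<e_n$ for all $n$, and $e_n<z_nu_{n+1}$ for $n<K$. Hence $d_n^0$ has support $\{1,\dots,n\}$ and total $e_n$.

Let $\hat e=e_L+e_{K-1}+e_K$ and $(\alpha_L,\alpha_{K-1},\alpha_K)=(1,2,4)$. Put $q_n=10a_n$ for item users, and $q_n=e_n(\alpha_n-10a_0)/\hat e$ for $n\ge L$. The game is

$$
G_k=\sum_nd_{n,k}^0,\qquad \zeta_n=z_n/\varepsilon,\qquad B_n=e_n+\varepsilon b_n^0,\qquad E_n=e_n-\varepsilon\delta q_n. \tag{6}
$$

These numbers are rational and computable in polynomial time. Each $\zeta_n$ is a positive integer.

**Rescaled prices.** Write $p_k=1+\varepsilon f_k$ and $w_n=1+\varepsilon v_n$. Put $b_n=\sum_kf_kd_{n,k}$ and $\beta_n=(b_n-b_n^0)/\delta$. Since budgets are spent,

$$
\sum_kd_{n,k}=e_n-\varepsilon\delta\beta_n,\qquad \sum_k(G_k-D_k)=\varepsilon\delta\sum_n\beta_n. \tag{7}
$$

Thus the energy need of user $n$ is the inequality $\beta_n\le q_n$.

With $g_n=z_n/(w_n-s_n)$, formula (3) reads $d_{n,k}/(1+d_{n,k}/\zeta_n)=g_n(v_n-f_k)^+$. It also gives $w_n\le(1+\max_kd_{n,k}/\zeta_n)\min_kp_k$. So whenever $|\min_kf_k|=O_R(1)$, we have $v_n=O_R(1)$ and

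$$
d_{n,k}=g_n(v_n-f_k)^++O_R(\varepsilon),\qquad \sum_kd_{n,k}=e_n+O_R(\varepsilon),\qquad g_n\ge z_n-O_R(\varepsilon). \tag{8}
$$

For an unconstrained user, $g_n=z_n+O_R(\varepsilon)$.

**Theorem 2.** At every admissible vector of the game (6), we have $f=f^0+O_R(\delta)$ and $s_n=O_R(\delta)$, and user $n$ buys exactly from companies $1,\dots,n$.

*Proof.* By (7), $\beta_n\le q_n$ and $\sum_n\beta_n\ge0$. Hence $b_n=b_n^0+O_R(\delta)$ and $D=G-O_R(\varepsilon)$. Every company therefore has a buyer, so

$$
1\le\frac{\sum_nB_n}{\sum_kG_k}\le\max_kp_k<\max_nw_n\le(1+O_R(\varepsilon))\min_kp_k.
$$

Also $\min_kp_k\le B_n/E_n=1+O_R(\varepsilon)$. Thus $f=O_R(1)$, and (8) applies.

The capacities satisfy $G_1=\dots=G_m>G_{m+1}>\dots>G_K$, with gaps whose reciprocals are $O_R(1)$. Cheaper companies sell at least as much as dearer ones. After relabeling the first $m$ companies, we may therefore assume $f_1\le\dots\le f_K$.

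Write $U_k=U_k(f)$, and omit errors $O_R(\varepsilon)$ for the rest of the proof. By (8), $-U_k(d_n)$ equals $c_{n,k}:=\min\{e_n,g_nU_k\}$. So $D=G$ and (5) give

$$
\sum_nc_{n,k}=\sum_n\min\{e_n,z_nu_k\}, \tag{9}
$$

$$
b_n=e_n\bar f_K-\sum_k\kappa_kU_kc_{n,k}=e_nf_1+\sum_k\kappa_kU_k(e_n-c_{n,k}). \tag{10}
$$

The function $u\mapsto\sum_n\min\{e_n,z_nu\}$ is nondecreasing, with slope at least $z_K$ on $[0,u_K+1]$. Since $g_n\ge z_n$, equation (9) gives $U_k\le u_k$. Put $Y=\sum_k\kappa_k(u_k-U_k)$ and $\Lambda=\bar f_K-\bar f_K^0$, so that $f_1=\Lambda+Y$.

For user $K$ we have $c_{K,k}\ge z_KU_k$. The first form of (10) gives $b_K-b_K^0\le e_K\Lambda+2z_Ku_KY$. Hence

$$
\Lambda\ge-0.1\,Y-O_R(\delta).
$$

For $n=m+1$, let $Z'=\sum_{i>n}z_i\le z_n/5$. Equation (9) gives $c_{n,n}\le z_nu_n+Z'(u_n-U_n)$. Keep only the term $k=n$ in the last sum of (10). Since $e_n=2z_nu_n$ and $b_n^0=\kappa_nz_nu_n^2$,

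$$
b_n\ge e_nf_1+\kappa_nU_n\big(z_nu_n-Z'(u_n-U_n)\big)\ge b_n^0+e_n(f_1-0.6\,Y).
$$

Hence $\Lambda\le-0.4\,Y+O_R(\delta)$. The two bounds force $Y,\Lambda=O_R(\delta)$, so $f=f^0+O_R(\delta)$.

Each term on the left of (9) is now at least its counterpart on the right, up to $O_R(\delta)$. Taking $k=n$ gives $g_n=z_n+O_R(\delta)$. Therefore $s_n=O_R(\delta)$ and $v_n=v_n^0+O_R(\delta)$, which determines the supports. ∎

We can now work in the local variables

$$
h=\frac{f-f^0}{\delta},\qquad \lambda=\bar h_K,\qquad y_k=-\kappa_kU_k(h),\qquad \xi_n=\frac{V_n(f^0)z_ns_n}{\delta}.
$$

The number $\Delta=-\hat e\lambda-10a_0$ measures how far the price level lies below its target value.

**Theorem 3.** The game (6) has the following properties.

1. At every admissible vector, $\Delta\ge-1-o(1)$, and $q_n-\beta_n=e_n(\Delta+\alpha_n+o(1))/\hat e>0$ for $n=K-1,K$.
2. Map each clearing vector to its set of constrained users. This is a bijection onto the sets $S$ and $S\cup\{L\}$, where $S$ ranges over the sets of item users with $a(S)\ge a_0$.
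3. At such a vector, $-o(1)\le\Delta\le1/3$ if $a(S)=a_0$, and $\Delta\ge9$ otherwise.

*Proof.* Regard $(f,s)$ as free variables near $(f^0,0)$. Define $d_{n,k}=z_n(v_n-f_k)/(1+\varepsilon f_k-s_n)$ for $k\le n$ and $d_{n,k}=0$ for $k>n$, with $v_n$ determined by the budget equation. These are rational functions of $(f,s,\varepsilon)$ whose derivatives up to order two are $O_R(1)$. At $\varepsilon=0$ they give

$$
b_n=e_n\bar f_n-\frac{z_nV_n(f)}{1-s_n},\qquad -U_k(D)=\sum_{n<k}e_n+U_k(f)\sum_{n\ge k}\frac{z_n}{1-s_n}.
$$

Let $Z_k=\sum_{n\ge k}z_n$ and $V_n=V_n(f^0)$. Since $\varepsilon=\delta^2$, Taylor expansion yields

$$
\frac{\kappa_kU_k(D-G)}{\delta Z_k}=y_k-\frac{\kappa_ku_k}{Z_k}\sum_{n\ge k}\frac{\xi_n}{V_n}+O_R(\delta), \tag{11}
$$

$$
\beta_n=e_n\Big(\lambda+\sum_{k>n}y_k\Big)+2z_n\sum_{k\le n}u_ky_k-\xi_n+O_R(\delta). \tag{12}
$$

On balls of radius $O_R(1)$ in $(\lambda,y,\xi)$, the first derivatives of the remainders are also $O_R(\delta)$.

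1) We omit errors $O_R(\delta)$. At an admissible vector the left side of (11) vanishes to this accuracy, so every $y_k\ge0$.

For $n\le L$ we have $V_n=(1+o(1))\kappa_nu_n^2$ and $Z_n=(1+o(1))z_n$. Thus (11) gives $\xi_n\le(1+o(1))z_nu_ny_n$, and (12) gives

$$
\frac{q_n}{e_n}\ge\frac{\beta_n}{e_n}\ge\lambda+\sum_{k>n}y_k+\frac{y_n}{3}\qquad(m<n\le L). \tag{13}
$$

Next, $\beta_K\ge-\sum_{n<K}q_n\ge-O(A)$, so (12) gives $\lambda\ge-O(A)-R^{-L}\sum_ky_k$. Together with (13) for $n=m+1$, this yields $\sum_ky_k=O(AR^{L-m-1})$. Hence $\lambda\ge-O(A)$.

Returning to (13), we find that $\lambda=O(A)$, and that $e_ny_n$ and $\xi_n$ are $O(AL^3)$ for $n\le L$. In particular, $\sum_{k\le L}u_ky_k=o(1)$. For $n=K-1,K$, relations (12) and (13) now give

$$
\beta_n/e_n\le\lambda+y_{K-1}+y_K+o(1)\le q_L/e_L+o(1)<q_n/e_n.
$$

These two users are therefore unconstrained, and $y_{K-1}=y_K=0$ by (11).

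For $m<k\le L$, equation (11) now gives $z_ku_ky_k=\xi_k+o(1)$. For $n\le L$, the quantity $z_ku_ky_k$ enters (12) with coefficient $2R^{-|n-k|}$. For $n>L$ its coefficient is $o(1)$. Therefore

$$
\beta_n=e_n\lambda+\xi_n+o(1)\qquad\text{for every user }n. \tag{14}
$$

The positive sign of $\xi_n$ is the first effect described in Section I: by shifting to cheap energy, a user ends up with less energy. For $n\ge L$, equation (14) reads

$$
q_n-\beta_n=e_n(\Delta+\alpha_n)/\hat e-\xi_n+o(1). \tag{15}
$$

The case $n=L$ gives $\Delta\ge-1-o(1)$, and part 1) follows.

2), 3) Consider a clearing vector, and let $S$ be its set of constrained item users. For item users, $e_n\lambda=o(1)$. So $\xi_n=10a_n+o(1)$ on $S$, while $\xi_n=0$ for the other item users. The equation $\sum_n\beta_n=0$ becomes

$$
\Delta=10\big(a(S)-a_0\big)+\xi_L+o(1). \tag{16}
$$

By (15), either $\xi_L=0$ or $\xi_L=\omega(\Delta+1)+o(1)$, where $\omega=e_L/\hat e\in(1/5,2/9)$. If $a(S)<a_0$, both alternatives contradict $\Delta\ge-1-o(1)$. If $a(S)\ge a_0$, they give the bounds in part 3).

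It remains to show that each set $I\in\{S,S\cup\{L\}\}$ with $a(S)\ge a_0$ occurs exactly once. Put $\xi_n=0$ outside $I$, and consider the square system

$$
U_k(D-G)=0\ \ (k\ge2),\qquad \beta_n=q_n\ \ (n\in I),\qquad \sum_n\beta_n=0,
$$

with the first group normalized as in (11). Eliminate $y$ from its linear part. By the computation leading to (14), the remaining linear forms agree, up to coefficients $o(1)$, with

$$
\xi_n\ \ (n\in S),\qquad e_L\lambda+\xi_L\ \ (\text{if }L\in I),\qquad \hat e\lambda+\sum_{n\in I}\xi_n.
$$

Since $e_L<2\hat e/9$, these forms define a matrix whose inverse has norm polynomial in $L$. So the full linear part has an inverse of norm $O_R(1)$.

Choose a ball of radius $O_R(1)$ that contains all admissible points and a unit neighborhood of the solution of the linearized system. By the contraction principle, the exact system has precisely one solution in this ball. It lies within $O_R(\delta)$ of the linearized solution, so it satisfies (14)–(16), with $\Delta\ge-o(1)$. Hence $\xi_n>0$ on $I$ and $\beta_n<q_n$ outside $I$. Also $f_n<v_n$, and $v_n<f_{n+1}$ for $n<K$. By Theorem 1, the bundles are the users' true demands, and the vector is clearing. ∎

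### C. Leaders-Side Analysis

**Theorem 4.** An admissible vector of the game (6) is a Stackelberg equilibrium if and only if it is clearing and its set $S$ of constrained item users satisfies $a(S)=a_0$.

*Proof.* Start from an admissible vector, and let company $j$ replace $f_j$ by $f_j+\tau$.

*Step 1: users remain feasible.* Write $B_n/E_n=1+\varepsilon\rho_n$, so that $\rho_n=b_n^0/e_n+O_R(\delta)$. Since $d_{n,n}^0\ge e_n/(2n)$ and $f_n^0\ge u_n/n$, we have $b_n^0/e_n\ge u_n/(2n^2)$. Thus each of the first $m$ companies charges less than $B_n/E_n$ before the deviation. So all users remain feasible, and demand is continuous in $\tau$.

For $n<K$ we also have $f_{n-1}^0\le u_{n-1}\le u_n/R^2$. Hence $\rho_n$ exceeds the initial values of $f_1,\dots,f_{n-1}$.

*Step 2: most demands fall.* We claim that, on each analytic piece of $\tau\ge-\delta$,

$$
\frac{\partial d_{n,j}}{\partial\tau}\le-\frac{z_n}{3e_n}\,d_{n,j} \tag{17}
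$$

for every $n<K$. For $n=K$, we claim (17) wherever she is unconstrained or $p_j$ is at least the mean price.

Assume $d_{n,j}>0$, so that $p_j-s_n\le1+O_R(\varepsilon)$. The user buys from at least two companies. For a constrained user this was shown in Theorem 1. An unconstrained user with one supplier would have total demand $O_R(\delta)$, contrary to (8). So Theorem 1(3) proves the claim, except when $n<K$, the user is constrained, and $d_j>\bar d$.

In that case her dearest supplier $i$ differs from $j$ and has $f_i\ge\rho_n$. Hence $i\ge n$ and $l\ge n$. Since $e_n\le3z_nu_n$, we get $\bar d\le(3+o(1))z_nf_n^0$. For $k\le m$ with $k\ne j$, relation (8) gives $d_k-d_i\ge(1-o(1))g_nf_n^0$. It follows that $g_n=O_R(1)$ and

$$
\sqrt Q\ge(d_k-d_i)/\sqrt2\ge\bar d/5.
$$

There are at least $m-1$ such indices $k$, and each has $d_k\ge d_j-O_R(\delta)$. Therefore $d_j-\bar d\le\sqrt{Q/(m-1)}+O_R(\delta)\le\sqrt Q/10$. Thus $(d_j-\bar d)(2d_j-\bar d)/Q\le0.52$, and the right side of (4) is at most $-0.4\,\zeta_n$. This proves (17).

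*Step 3: every equilibrium is clearing.* Suppose $D_j<G_j$. By Theorem 3(1), user $K$ remains unconstrained after a small price cut, so (17) holds for all users. The derivative of revenue is then $\varepsilon D_j+p_j\,\partial D_j/\partial\tau<0$. A small cut is therefore feasible and profitable.

*Step 4: the last two users.* From now on the initial vector is clearing. Put

$$
\tau_0=\delta L/\hat e,\qquad \tau_1=3(\Delta+2)\tau_0,\qquad \tau_2=(\Delta+4)\tau_0.
$$

By Theorem 3(1), the slack $\delta(q_n-\beta_n)$ equals $(1+o(1))\tau_1$ for $n=K-1$, and $(1+o(1))7L^2\tau_2$ for $n=K$.

Let $n$ be one of these two users, let $j\le n$, and write $V_n(\tau)$ for the value of $V_n(\cdot)$ after the deviation. While her support stays $\{1,\dots,n\}$, relation (8) gives

$$
d_{n,k}=e_n/n+g_n(\bar f_n-f_k)+O_R(\varepsilon),\qquad b_n=e_n\bar f_n-g_nV_n(\tau)+O_R(\varepsilon)
$$

at the new prices. Complementary slackness then gives

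$$
g_n=z_n+\frac{\big[e_n\tau/n-z_n(V_n(\tau)-V_n(0))-\delta(q_n-\beta_n)\big]^+}{V_n(\tau)}+O_R(\varepsilon). \tag{18}
$$

First take $n=K$, $j\le K-1$ and $0\le\tau\le3$. Then $\bar f_K=2+O(1/L)$, $V_K(\tau)=4L^2(1+O(1/L))$ and $V_K(\tau)-V_K(0)=O(\tau)$. For $\tau\le\tau_0$ the bracket in (18) is below $-L^2\tau_0$, so she is unconstrained. For $\tau_0\le\tau\le3$, her purchase from $j$ changes by

$$
\tfrac74(\tau-\tau_2)^+(2-f_j^0-\tau)+O(\tau/L). \tag{19}
$$

All her purchases stay above $7L^2-O(L)$, so by continuity her support does not change.

Next take $n=j=K-1$ and $0\le\tau\le3/2$. Here $f_j^0=1+o(1)$, $\bar f_n=O(1/L)$ and $V_n(0)=1+O(1/L)$. Also $V_n(\tau)-V_n(0)=2\tau+\tau^2+O(\tau/L)$. For $\tau\ge\tau_0$, her purchase from $j$ therefore changes by

$$
-\tau-\frac{(\tau-\tau^2-\tau_1)^+}{1+\tau}+O(\tau/L).
$$

Her smallest purchase stays above $1/2-O(1/L)$, and $v_n=O(1)$ stays below $f_K$. So her support does not change either.

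No other user buys from company $K-1$. For $\tau_0\le\tau\le3/2$, we conclude that its excess demand is $D_{K-1}-G_{K-1}=\Phi(\tau)+O(\tau/L)$, where

$$
\Phi(\tau)=\min\Big\{-\tau,\ \frac{\tau_1-2\tau}{1+\tau}\Big\}+\frac74(\tau-\tau_2)^+(1-\tau). \tag{20}
$$

*Step 5: the case $a(S)>a_0$.* Here $\Delta\ge9$, so $\tau_2/\tau_1\le13/33$. Since $\tau_1=O_R(\delta)$,

$$
\Phi(\tau_1)=\tfrac34\tau_1-\tfrac74\tau_2-O(\tau_1^2)\ge\tau_1/20.
$$

Demand for company $K-1$ thus exceeds its capacity at $\tau=\tau_1$. Demand is continuous and vanishes for large $\tau$, so it equals capacity at some $\tau>\tau_1$. There the company sells the same amount as before at a higher price. The vector is not an equilibrium.

*Step 6: the case $a(S)=a_0$.* A company that already sells its whole capacity cannot gain from a feasible price cut. For price increases we show that

$$
D_j\le G_j-\eta\min\{\tau,1\}\qquad(\tau>0) \tag{21}
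$$

for some $\eta>0$ with $1/\eta=O_R(1)$.

- Let $j=K$. Its price is always above the mean, so (17) gives (21).

- Let $j=K-1$. Inequality (17) holds for all users when $\tau\le\tau_0$ or $\tau\ge3/2$. In between we use (20). Since $\Delta\le1/3$, we have $\tau_1\le\frac74\tau_2$. For $\tau_2\le\tau\le1$, the inequality $1-\tau\le1/(1+\tau)$ gives
$$
\Phi(\tau)\le\frac{\tau_1-\frac74\tau_2-\frac14\tau}{1+\tau}\le-\frac\tau8 .
$$
For all other $\tau$, we have $\Phi(\tau)\le-\tau$. This gives (21).

- Let $j\le L$. User $L$ initially buys at least $L^2-o(1)$ from $j$, and $z_L/(3e_L)\ge1$. By (17), this purchase falls by at least $\frac12L^2\min\{\tau,1\}$. Only user $K$ can increase her purchase, and she does not do so on $\tau\le\tau_0$ or on $\tau\ge3$. By (19), her increase is at most $4\min\{\tau,3\}$. This gives (21).

Finally, $D_j=0$ unless $\tau=O_R(1)$, because every $v_n=O_R(1)$. In that range, (21) gives

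$$
(p_j+\varepsilon\tau)D_j\le p_jG_j-p_j\eta\min\{\tau,1\}+\varepsilon\tau G_j<p_jG_j .
$$

So no company gains by deviating. ∎

### D. Existence and Number of Stackelberg Equilibria

**Theorem 5.** Consider the game (1)–(2) with $T=1$, positive integers $\zeta_n$, and rational data written in binary.

1. From any Subset Sum instance with $r$ items and target $1\le a_0\le A$, one can compute in polynomial time a game with $r+3$ users and $r+m+3$ companies, where $m$ is an absolute constant. Its number of Stackelberg equilibria is exactly twice the number of solutions of the instance.
2. Deciding whether a Stackelberg equilibrium exists is NP-hard, even for games that have a clearing price vector. Counting equilibria is #P-hard, even for games that have finitely many.
3. For every sufficiently large $K$, there is a game with $K$ companies whose set of Stackelberg equilibria is finite and has size $\Omega(2^K/\sqrt K)$.

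All three statements also hold when every price is restricted to $[1/2,2]$.

*Proof.* 1) By Theorems 3 and 4, the equilibria of (6) correspond bijectively to the sets $S$ and $S\cup\{L\}$ with $a(S)=a_0$.

2) Subset Sum is NP-hard [10], and counting its solutions is #P-hard [11]. The set of all item users has $a(S)=A\ge a_0$, so Theorem 3 provides a clearing vector in every game (6).

3) Take $r=K-m-3$ items equal to $1$, and $a_0=\lfloor r/2\rfloor$. The game has $2\binom{r}{\lfloor r/2\rfloor}$ equilibria.

All admissible prices, and all profitable deviations used above, equal $1+O_R(\varepsilon)$. Restricting prices to $[1/2,2]$ therefore leaves the equilibria unchanged. ∎

**Remark 1.** The minimum energy need is what makes existence hard. If $T=1$ and every $E_n=0$, then (4) shows that a company's revenue is nonincreasing in its own price. Every clearing vector is then a Stackelberg equilibrium, and a clearing vector exists by the Arrow–Debreu theorem [12].

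**Remark 2.** A user with integer parameter $\zeta_n$ has the same total demand as $\zeta_n$ identical households, each with parameter $1$, budget $B_n/\zeta_n$ and need $E_n/\zeta_n$. So Theorem 5, with users read as household types, also holds when all households share the utility $\sum_k\ln(1+d_k)$. The complexity statements then require the number of households of each type to be written in binary.

**Remark 3.** Theorem 5 does not contradict [2], because the games (6) violate its budget assumption. The reduction uses exponentially separated scales, so it proves NP-hardness only in the weak sense. The equilibria it produces are exponentially close to one another.

## IV. Numerical Results

The constants in (6) are too large for a useful simulation, but a small example shows both effects. Take $T=1$ and two companies with $G=(20,10)$. User 1 has $(\zeta,B,E)=(9,1085,15.2)$, and user 2 has $(1,1085,0)$. The demands below follow from (3); the last row is rounded.

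| prices | user 1 | her total | user 2 | total demand |
|---|---|---|---|---|
| $(62,93)$ | $(11,\ 13/3)$ | $46/3$ | $(9,\ 17/3)$ | $(20,10)$ |
| $(70,77)$ | $(12.2,\ 3)$ | $15.2$ | $(7.8,\ 7)$ | $(20,10)$ |
| $(70,93)$ | $(14.29,\ 0.91)$ | $15.2$ | $(7.91,\ 5.71)$ | $(22.20,\ 6.62)$ |

The first row is the closed-form solution of [2]. The second row is another clearing vector, at which user 1 is constrained with $s=1400/23$. She buys more cheap energy, its price is higher, and she receives less in total. These are the two states that each item user has in Theorem 3.

In the third row, company 1 alone has raised its price from $62$ to $70$, and its demand has increased. Step 5 of the proof of Theorem 4 exploits a response of this kind.

## V. Conclusions and Future Directions

Without an assumption on budgets, the demand response game of [2] can have no pure equilibrium or exponentially many. Unless P = NP, no polynomial-time test on binary-encoded data decides whether it has one. This is so with a single period, symmetric logarithmic utilities, and a market that can be cleared.

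We do not know whether the problem is strongly NP-hard, or whether it remains hard for approximate equilibria. It is also open whether hardness persists when every user buys from every company, or when the number of companies is fixed and the number of periods grows.
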